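# Tight Bounds for the Incremental Maximum 3-Cover Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given sets of size at most 3 and a budget $w$, the maximum 3-cover problem asks for $w$ sets with the largest possible union. The 6/5-approximation algorithm of Caragiannis and Monaco needs to know $w$. We ask how well a single ordering of the sets can do if each of its prefixes has to serve as the solution for the corresponding budget. We show that the best worst-case ratio of a deterministic ordering is exactly 6/5, and we attain it in polynomial time. As the maximum number $p$ of disjoint 3-sets grows, the best ratio tends to exactly 9/8. For fixed $\epsilon>0$ and sufficiently large $p$, we achieve ratio $15/13+\epsilon$ in polynomial time, and $9/8+\epsilon$ if a maximum collection of disjoint 3-sets is supplied.

## 1 Introduction

An instance of maximum 3-cover consists of a ground set $V$, a collection $\mathcal S$ of subsets of size at most 3 whose union is $V$, and a budget $w$. We write $\mathrm{OPT}(w)$ for the largest number of elements that $w$ sets can cover. As usual, $\mathcal S$ is taken to be closed under subsets, and a set of size $i$ is called an $i$-set. In resource allocation, the sets are the groups of users that can share a resource, and $w$ is the number of resources. If resources arrive one at a time and assignments are final, we need an *ordering* of $\mathcal S$. An ordering has *ratio* $r$ if, for every $w$, its first $w$ sets cover at least $\mathrm{OPT}(w)/r$ elements.

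Caragiannis and Monaco [4] discuss iterative algorithms, which select disjoint 3-sets, then 2-sets, and then 1-sets. Such algorithms produce an ordering. By the analysis of Caragiannis [3], the greedy algorithm has ratio 18/13, and selecting the 2-sets by maximum matching gives 9/7. The 6/5-approximation of [4] leaves this class: it trades 3-sets for 2-sets, and it uses $w$ to decide when to stop trading. It is natural to ask whether this use of $w$ is necessary. To our knowledge, the question has not been considered.

Orderings that are good for all budgets are the subject of incremental maximization [1]. For monotone submodular functions, which include coverage, Bienkowski et al. [2] prove that ratio 1.373 is possible with unlimited computation. They also give a lower bound of 5/4, using sets of sizes 4 and 5. For sets of size at most 3, the related problems at the two ends of the budget range have been studied separately. Hurkens and Schrijver [8] and Cygan [5] obtain ratios $3/2+\epsilon$ and $4/3+\epsilon$ for 3-set packing, and Duh and Fürer [6] obtain 4/3 for 3-set cover.

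We show that ratio 6/5 can be achieved in polynomial time for all budgets at once. No deterministic algorithm does better, whatever its running time. However, this obstacle occurs only when $p$, the maximum number of disjoint 3-sets, is small. For $\alpha\in[3/4,1]$ and large $p$, we turn any $\alpha p$ disjoint 3-sets, in polynomial time, into an ordering of ratio arbitrarily close to
$$\frac{6\alpha+3}{6\alpha+2}.$$
For $\alpha=1$ this is 9/8, which we show is optimal even for randomized orderings. With Cygan's algorithm it is $15/13\approx1.154$. Thus, for large $p$, one efficiently computable ordering beats the guarantee of [4] at every budget. We leave open whether ratio $9/8+\epsilon$ can be reached in polynomial time when no packing is supplied. Our constants are large, and the algorithms are not meant to be practical.

Section 2 contains the lower bounds and the examples that motivate the algorithm. Section 3 describes the algorithm, and Section 4 states and proves the upper bounds.

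## 2 Limitations of Orderings

Our first example has six elements $u_1,u_2,u_3,v_1,v_2,v_3$. Its sets are $\{u_1,u_2,u_3\}$, the three sets $\{u_i,v_i\}$, and their subsets. This is the simplest configuration on which the algorithm of [4] can perform a removal, and it is a small relative of the grid in [2]. Let $I_p$ consist of $p$ disjoint copies of it.

**Theorem 1.** *No ordering of $I_1$ has ratio below 6/5. For every $p\ge 1$, no ordering of $I_p$ has ratio below 9/8, even if the ordering is random and coverage is measured in expectation.*

*Proof.* We have $\mathrm{OPT}(p)=3p$ and $\mathrm{OPT}(3p)=6p$. Suppose that $j$ of the first $p$ sets are 3-sets. Then the first $p$ sets cover at most $2p+j$ elements. A set contains at most one $v$-element, and a 3-set contains none, so the first $3p$ sets cover at most $6p-j$ elements. The two coverages add up to at most $8p$, while the two optima add up to $9p$. This proves the second claim. For $p=1$, the ratio is at least 3/2 if $j=0$ and at least 6/5 if $j=1$. □

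Our second example shows that starting with as many 3-sets as possible can be a mistake. Take the sets $\{u_i,u'_i,v_i\}$ and $\{v_i,v'_i\}$ for $1\le i\le p$, the sets $\{u'_i,u_{i+1},z_i\}$ for $1\le i<p$, and their subsets. The sets of the first kind form the only collection of $p$ disjoint 3-sets. Once they are selected, every further set adds at most one element. For $w=2p-1$ we therefore cover at most $4p-1$ elements, whereas the sets of the other two kinds cover $5p-3$. The resulting lower bound tends to 5/4.

We will nevertheless start from many disjoint 3-sets, using the following result.

**Theorem 2 (Cygan [5]).** *For every fixed $\epsilon>0$, a collection of at least $(3/4-\epsilon)p$ disjoint 3-sets can be computed in deterministic polynomial time.*

The instance $I_p$ suggests how many of them to give up. Suppose we start from $\alpha p$ disjoint 3-sets and retain a fraction $\kappa$ of that number. At budget $p$ we can hope for a fraction $(2+\kappa\alpha)/3$ of the optimum. On $I_p$, retaining a fraction $\kappa$ of the 3-sets allows only a fraction $1-\kappa/6$ at budget $3p$. The two quantities agree when $\kappa=2/(2\alpha+1)$.

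Our task is to achieve this value on all instances with large $p$. Since only a limited number of 3-sets may be given up, the algorithm first demands about four 2-sets for each of them, then about three, and finally two and a half.

## 3 The Algorithm

A *packing* is a collection of disjoint 2-sets and 3-sets of $\mathcal S$. For packings $A,B,C$, we denote the numbers of $i$-sets by $a_i,b_i,c_i$.

The algorithm has two constant parameters, a rational $\kappa\in[2/3,4/5]$ and an integer $D\ge14$. Put
$$s=6\cdot4^D,\qquad \eta=1/s,\qquad W_1=4-\eta,\quad W_2=3-\eta,\quad W_3=5/2.$$
For a weight $W$, let $F_W(A)=Wa_3+a_2$. A *$W$-improvement* removes at most $s$ sets from $A$ and inserts at most $s$ sets, producing a packing with larger $F_W$. A packing is *$W$-stable* if it has no $W$-improvement.

The input is the instance together with a collection of disjoint 3-sets.

**A.** Extend the collection to a maximal collection of disjoint 3-sets, and let $q$ be its size. Add a maximum matching of 2-sets on the uncovered elements. Call the resulting packing $A$.

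**B.** For $i=1,2,3$, run *phase $i$*: while $a_3\ge\kappa q+s$ and $A$ has a $W_i$-improvement, perform one.

**C.** Output the *ordering of $A$*: its 3-sets, then its 2-sets, then the uncovered elements as 1-sets, and then the rest of $\mathcal S$.

Each $F_{W_i}$ is a multiple of $\eta$ between 0 and $2|V|$, and an improvement can be sought in time $|V|^{O(s)}$. Hence the running time is polynomial. An improvement removes at most $s$ sets, so $a_3\ge\kappa q$ holds throughout.

## 4 Analysis of the Algorithm

We prove the following results.

**Theorem 3.** *Fix rationals $\alpha\in[3/4,1]$ and $\epsilon\in(0,1/30]$. There are parameters $\kappa,D$ and a constant $p_0$ with the following property. If $p\ge p_0$ and the algorithm is given at least $(\alpha-\epsilon)p$ disjoint 3-sets, then for every $w$ the first $w$ sets of its ordering cover at least*
$$\left(\frac{6\alpha+2}{6\alpha+3}-\epsilon\right)\mathrm{OPT}(w)$$
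*elements.*

Taking $\alpha=1$, or $\alpha=3/4$ together with Theorem 2, gives the next statement.

**Corollary 1.** *Fix $\epsilon>0$. Every instance with sufficiently large $p$ has an ordering of ratio $9/8+\epsilon$, which can be computed in polynomial time from a maximum collection of disjoint 3-sets. For such instances, an ordering of ratio $15/13+\epsilon$ can be computed in polynomial time from the instance alone.*

**Theorem 4.** *There is a deterministic polynomial-time algorithm that computes an ordering of ratio 6/5 for every instance.*

By Theorem 1, the constants 9/8 and 6/5 cannot be improved.

Section 4.1 reduces the guarantee for all budgets to two inequalities. Sections 4.2 and 4.3 compare a stable packing with an arbitrary one. Theorems 3 and 4 are then proved in Sections 4.4 and 4.5.

### 4.1 From Packings to Orderings

**Lemma 1.** *Let $\rho\in[2/3,1]$. Suppose that a packing $A$ satisfies $a_3\ge(3\rho-2)p$ and, for every packing $B$,*
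$$2a_3+a_2\ge(3\rho-1)b_3+(2\rho-1)b_2.$$
*Then the ordering of $A$ has ratio $1/\rho$.*

*Proof.* The first $w$ sets of the ordering cover exactly
$$\min\{3w,\ 2w+a_3,\ w+2a_3+a_2,\ |V|\}$$
elements. The first and last terms are at least $\mathrm{OPT}(w)$.

By closure under subsets, some optimal solution consists of a packing $B$ and $b_1$ further 1-sets, with $b_1+b_2+b_3\le w$ and $\mathrm{OPT}(w)=3b_3+2b_2+b_1$. Since $p\ge b_3$, the second term is at least $3\rho b_3+2b_2+2b_1$. The third is at least $3\rho b_3+2\rho b_2+b_1$. Both are at least $\rho\,\mathrm{OPT}(w)$. □

We also need an inequality from [4, Lemma 1], whose short proof we include.

**Lemma 2.** *The packing $C$ computed in step A satisfies $3c_3+c_2\ge2b_3+b_2$ for every packing $B$.*

*Proof.* Let $U$ be the union of the 3-sets of $C$. By maximality, every 3-set of $B$ meets $U$. It therefore has at least two elements in $U$, or one element in $U$ and a 2-set outside $U$. Every 2-set of $B$ meets $U$ or lies outside it. The 2-sets found outside $U$ are disjoint, so there are at most $c_2$ of them. Thus $2b_3+b_2\le|U|+c_2$. □

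### 4.2 Stable Packings

In this subsection and the next, fix $W\in\{W_1,W_2,W_3\}$, a $W$-stable packing $A$, and an arbitrary packing $B$. A set that belongs to both is treated as two separate sets.

We associate two sequences with each element $v$. Informally, $x_v$ is the gain from making $v$ available to $B$, and $y_v$ is the cost of taking it from $A$. Let $x^0_v=0$, and for $0\le d<D$ define
$$y^d_v=\begin{cases}\min\{W-1,\ W-x^d_u-x^d_{u'}\}&\text{if }\{v,u,u'\}\in A,\\ 1-x^d_u&\text{if }\{v,u\}\in A,\\ 0&\text{if $A$ does not cover }v,\end{cases}\tag{1}$$
$$x^{d+1}_v=\begin{cases}\max\{0,\ W-y^d_u-y^d_{u'}\}&\text{if }\{v,u,u'\}\in B,\\ \max\{0,\ 1-y^d_u\}&\text{if }\{v,u\}\in B,\\ 0&\text{if $B$ does not cover }v.\end{cases}\tag{2}$$

This is a min-sum recursion of the kind used in message passing (see, e.g., [7]), although here it appears only in the analysis. It optimizes over a tree in which an element may occur many times. We return from the tree to the instance by the level-set argument that underlies the Lovász extension [9].

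**Lemma 3.** *For every $v$ and $0\le d<D$, we have $0\le x^d_v\le x^{d+1}_v\le y^d_v\le W-1$.*

*Proof.* The outer bounds are immediate. Both (1) and (2) are order-reversing and $x^1\ge x^0$, so $x^d$ is nondecreasing in $d$. It remains to prove $x^{d+1}_v\le y^d_v$.

Let $f(0)=f(1)=0$, $f(2)=1$ and $f(3)=W$. Put
$$h_S(i)=f(|S|-i)-f(|S|)\ \text{ for }S\in A,\qquad h_S(i)=f(i)\ \text{ for }S\in B.$$
Since $W\ge2$, each $h_S$ is convex. As $h_S(0)=0$, we have $h_S(i)\ge i\,h_S(1)$.

For $X\subseteq V$, form a packing $A_X$ from the sets $S\setminus X$ with $S\in A$ and the sets $S\cap X$ with $S\in B$, dropping those of size below 2. This removes at most $|X|$ sets of $A$ and inserts at most $2|X|$. By stability,
$$\sum_S h_S(|S\cap X|)=F_W(A_X)-F_W(A)\le0\qquad\text{whenever }|X|\le s/2.\tag{3}$$
Here and below, $S$ ranges over the sets of $A$ and of $B$.

For an element $u\in S$ and $0\le e<D$, the recursion can be written as
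$$-y^e_u=\max\Big\{h_S(1),\ h_S(|S|)+\sum_{z\in S\setminus\{u\}}x^e_z\Big\}\qquad(S\in A),$$
$$x^{e+1}_u=\max\Big\{h_S(1),\ h_S(|S|)+\sum_{z\in S\setminus\{u\}}(-y^e_z)\Big\}\qquad(S\in B).$$
Also, $x^0_u=h_S(1)$ for $u\in S\in B$.

Place a token on $v$, and expand both $x^{d+1}_v$ and $-y^d_v$ by these formulas, always choosing a term that attains the maximum.

- If the term is $h_S(1)$, record a *single visit* to $S$, involving only the current token.
- Otherwise, place a new token on every other element of $S$. Record a *full visit* to $S$, involving the current token and the new ones. Then expand the summand that belongs to each new token.
- If the element is not covered by the relevant packing, the quantity is zero and nothing is recorded.

The two expansions produce at most $2d+2$ and $2d+1$ generations of new tokens, with branching at most 2. So there are fewer than $3\cdot4^{d+1}\le s/2$ tokens. If $S$ receives $\sigma_S$ single visits and $\phi_S$ full visits, then
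$$x^{d+1}_v-y^d_v=\sum_S\big(\sigma_Sh_S(1)+\phi_Sh_S(|S|)\big).$$

For $j\ge1$, let $X_j$ be the set of elements that carry at least $j$ tokens. Each token on an element of $S$ is involved in exactly one visit to $S$. Hence $S\subseteq X_j$ for $j\le\phi_S$, and $\sum_{j>\phi_S}|S\cap X_j|=\sigma_S$. It follows that
$$\sigma_Sh_S(1)+\phi_Sh_S(|S|)\le\sum_{j\ge1}h_S(|S\cap X_j|).$$
Summing over $S$ and applying (3) to each $X_j$ completes the proof. □

### 4.3 Three Inequalities for Stable Packings

We now assign a price to each pair $(x,y)$ of the form $(x^d_v,y^d_v)$ or $(x^{d+1}_v,y^d_v)$. The prices will make the sets of $A$ cheap and the sets of $B$ expensive.

First we round. For $W_1$ and $W_2$, every quantity in (1) and (2), including each argument of a minimum or maximum, has the form $k+j\eta$ with integers $k,j$ and $|j|<4^D$. Indeed, each of the $2D$ applications of (1) or (2) turns a bound $J$ on $|j|$ into at most $2J+1$. The quantity is thus within 1/6 of $k$, which we call its *level*. For $W_3$, all quantities are half-integers, and the level of $z$ is defined as $2z$.

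In each case, the levels satisfy (1), (2) and Lemma 3 with the constants $W$ and $1$ replaced by their levels $K$ and $L$. The pair $(K,L)$ equals $(4,1)$, $(3,1)$ and $(5,2)$ for $W_1$, $W_2$ and $W_3$, respectively.

We say that $(x,y)$ has *type* $ij$ if $x$ has level $i$ and $y$ has level $j$. Its *base price* is given by the following table.

| Type | 00 | 01 | 02 | 03 | 11 | 12 | 13 | 22 | 23 | 33 |
|---|---|---|---|---|---|---|---|---|---|---|
| $W_1$ | 0 | 11 | 16 | 19 | 18 | 22 | 24 | 22 | 26 | 30 |
| $W_2$ | 0 | 10 | 15 | – | 14 | 20 | – | 26 | – | – |
| $W_3$ | 0 | 8 | 12 | 14 | 10 | 14 | 16 | 19 | 20 | 24 |

The *price* $\pi(x,y)$ is the base price, plus a *bonus* of 4 in the following cases:

- $W\in\{W_1,W_2\}$, the type is 00, and $y>0$;
- $W\in\{W_1,W_2\}$, the type is 11, and $x\ge1$;
- $W=W_1$, the type is 22, and $y\ge2$.

All prices lie between 0 and 30. We will use the following constants.

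| | $\lambda_3$ | $\lambda_2$ | $\mu_3$ | $\mu_2$ |
|---|---|---|---|---|
| $W_1$ | 66 | 22 | 48 | 22 |
| $W_2$ | 50 | 20 | 40 | 18 |
| $W_3$ | 48 | 24 | 40 | 19 |

**Lemma 4.** *For $S\in A$ and $0\le d<D$, we have $\sum_{v\in S}\pi(x^d_v,y^d_v)\le\lambda_{|S|}$.*

*Proof.* By Lemma 3 and (1), the $x$-levels on $S$ lie between 0 and $K-L$. Their sum is at most $K$ for a 3-set and at most $L$ for a 2-set. They determine the $y$-levels through (1). The table lists every possibility, with the resulting types and the total base price.

| $x$-levels | $W_1$ | $W_2$ | $W_3$ |
|---|---|---|---|
| 0,0,0 | 03 03 03: 57 | 02 02 02: 45 | 03 03 03: 42 |
| 1,0,0 | 13 03 03: 62 | 12 02 02: 50 | 13 03 03: 44 |
| 1,1,0 | 13 13 02: 64 | 12 12 01: 50 | 13 13 03: 46 |
| 1,1,1 | 12 12 12: 66 | 11 11 11: 42† | 13 13 13: 48 |
| 2,0,0 | 23 02 02: 58 | 22 01 01: 46 | 23 03 03: 48 |
| 2,1,0 | 23 12 01: 59 | 22 11 00: 40 | 23 13 02: 48 |
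| 2,1,1 | 22 11 11: 58† | – | 23 12 12: 48 |
| 2,2,0 | 22 22 00: 44 | – | 23 23 01: 48 |
| 2,2,1 | – | – | 22 22 11: 48 |
| 3,0,0 | 33 01 01: 52 | – | 33 02 02: 48 |
| 3,1,0 | 33 11 00: 48 | – | 33 12 01: 46 |
| 3,1,1 | – | – | 33 11 11: 44 |
| 3,2,0 | – | – | 33 22 00: 43 |
| 0,0 | 01 01: 22 | 01 01: 20 | 02 02: 24 |
| 1,0 | 11 00: 18† | 11 00: 14† | 12 01: 22 |
| 1,1 | – | – | 11 11: 20 |
| 2,0 | – | – | 22 00: 19 |

The unmarked entries satisfy the bound even if every eligible type receives its bonus. For those marked †, it suffices to show that some element receives no bonus. Number the elements in the order listed.

- In 11 11 11, three bonuses would give $1\le x_1\le y_1\le W_2-x_2-x_3<1$.
- In 22 11 11, bonuses on the last two elements give $y_1\le W_1-2<2$, so the first has none.
- In 11 00, a bonus on the first element gives $y_2=1-x_1\le0$, so the second has none. □

**Lemma 5.** *For $S\in B$ and $0\le d<D$, we have $\sum_{v\in S}\pi(x^{d+1}_v,y^d_v)\ge\mu_{|S|}$.*

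*Proof.* By Lemma 3 and (2), the $y$-levels on $S$ lie between 0 and $K-L$. Their sum is at least $K$ for a 3-set and at least $L$ for a 2-set. They determine the $x$-levels through (2). The possibilities are as follows.

| $y$-levels | $W_1$ | $W_2$ | $W_3$ |
|---|---|---|---|
| 3,3,3 | 03 03 03: 57 | – | 03 03 03: 42 |
| 3,3,2 | 03 03 02: 54 | – | 03 03 02: 40 |
| 3,3,1 | 03 03 01: 49 | – | 13 13 01: 40 |
| 3,3,0 | 13 13 00: 48 | – | 23 23 00: 40 |
| 3,2,2 | 03 02 02: 51 | – | 13 02 02: 40 |
| 3,2,1 | 13 02 01: 51 | – | 23 12 01: 42 |
| 3,2,0 | 23 12 00: 48 | – | 33 22 00: 43 |
| 3,1,1 | 23 01 01: 48 | – | 33 11 11: 44 |
| 3,1,0 | 33 11 00: 48 | – | – |
| 2,2,2 | 02 02 02: 48 | 02 02 02: 45 | 12 12 12: 42 |
| 2,2,1 | 12 12 01: 55 | 02 02 01: 40 | 22 22 11: 48 |
| 2,2,0 | 22 22 00: 44† | 12 12 00: 40 | – |
| 2,1,1 | 22 11 11: 58 | 12 01 01: 40 | – |
| 2,1,0 | – | 22 11 00: 40 | – |
| 1,1,1 | – | 11 11 11: 42 | – |
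| 3,3 | 03 03: 38 | – | 03 03: 28 |
| 3,2 | 03 02: 35 | – | 03 02: 26 |
| 3,1 | 03 01: 30 | – | 13 01: 24 |
| 3,0 | 13 00: 24 | – | 23 00: 20 |
| 2,2 | 02 02: 32 | 02 02: 30 | 02 02: 24 |
| 2,1 | 02 01: 27 | 02 01: 25 | 12 01: 22 |
| 2,0 | 12 00: 22 | 12 00: 20 | 22 00: 19 |
| 1,1 | 01 01: 22 | 01 01: 20 | 11 11: 20 |
| 1,0 | 11 00: 18† | 11 00: 14† | – |

The unmarked entries satisfy the bound without bonuses, and those marked † need one.

- In 22 22 00, suppose that neither of the first two elements has a bonus. Since $y_1$ and $y_2$ are multiples of $\eta$, both are at most $2-\eta$. Then $y_3\ge x_3\ge W_1-y_1-y_2\ge\eta$, so the third element has a bonus.
- In 11 00, either $y_2>0$, or $y_2=0$ and $x_1=1$. In both cases there is a bonus. □

Lemmas 4 and 5 evaluate the prices at consecutive depths. To combine them, we pick a depth at which little changes, much as in the layered analysis of [5]. Put $\delta=14/D$.

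**Lemma 6.** *Let $A$ be $W$-stable and let $B$ be any packing.*

*(a) If $W=W_1$, then $3a_3+a_2\ge(1-\delta)\left(\frac{24}{11}b_3+b_2\right)$.*

*(b) If $W=W_2$, then $\frac52a_3+a_2\ge(1-\delta)\left(2b_3+\frac9{10}b_2\right)$.*

*(c) If $W=W_3$, then $2a_3+a_2\ge(1-\delta)\left(\frac53b_3+\frac{19}{24}b_2\right)$.*

*Proof.* The price depends on $x$ only through its level and through whether $x\ge1$. Since $x^d_v$ is nondecreasing, this information changes at most four times for each $v$. It never changes if $B$ does not cover $v$. Hence, for some $d<D$, at most $4(3b_3+2b_2)/D$ elements have $\pi(x^d_v,y^d_v)\ne\pi(x^{d+1}_v,y^d_v)$.

An element not covered by $A$ has $x^d_v=y^d_v=0$ by Lemma 3, so its price is zero. Lemmas 4 and 5 now give
$$\begin{aligned}\lambda_3a_3+\lambda_2a_2&\ge\sum_{v\in V}\pi(x^d_v,y^d_v)\\&\ge\sum_{v\in V}\pi(x^{d+1}_v,y^d_v)-\frac{120}{D}(3b_3+2b_2)\\&\ge(1-\delta)(\mu_3b_3+\mu_2b_2).\end{aligned}$$
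The last step uses $\mu_3\ge40$ and $\mu_2\ge18$. Dividing by $\lambda_2$ yields the three claims. □

The coefficient 5/3 in (c) corresponds to the 4/3 bound of Duh and Fürer [6] for 3-set cover. Here it is reached by a search that values a 3-set at 5/2 rather than 2, and the next proof relies on this.

### 4.4 The Case of Many Disjoint 3-Sets

For a packing $B$, define
$$T(B)=\left(2-\frac\kappa2\right)b_3+\left(1-\frac\kappa3\right)b_2.$$

**Lemma 7.** *The packing $A$ at the end of step B satisfies, for every packing $B$,*
$$2a_3+a_2\ge(1-\delta)T(B)-2\eta p-2s.$$

*Proof.* Suppose first that $a_3\ge\kappa q+s$ at the end. Then $A$ is $W_3$-stable. Since $\kappa\ge2/3$, we have $T(B)\le\frac53b_3+\frac79b_2$, and Lemma 6(c) proves the claim.

Otherwise, let $i$ be the first phase that ends with $a_3<\kappa q+s$. Later phases change nothing. Let $C$ be the packing at the start of phase $i$, and put $(\omega_1,\omega_2,\omega_3)=(4,3,5/2)$. Since $F_{W_i}(A)\ge F_{W_i}(C)$ and $c_3\le p$,
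$$2a_3+a_2=F_{W_i}(A)-(W_i-2)a_3\ge R-\eta p-2s,$$
where
$$R=\omega_ic_3+c_2-(\omega_i-2)\kappa q.$$
It suffices to show that $R\ge(1-\delta)T(B)-\eta p$.

If $i\ge2$, then $C$ is $W_{i-1}$-stable by the choice of $i$. Moreover, consider the quantity $F_W/W$ for the current packing and the current weight. It is initially at least $q$, and it decreases neither in an improvement nor when the weight is lowered. Thus $F_{W_{i-1}}(C)\ge W_{i-1}q$, which gives
$$q\le c_3+\frac{c_2}{\omega_{i-1}}+\eta p\qquad(i\ge2).\tag{4}$$

*Case $i=1$.* Here $c_3=q$. Since $\kappa\le4/5$, we have $4-2\kappa\ge3(1-\kappa/4)$. By Lemma 2,
$$R\ge\left(1-\frac\kappa4\right)(3c_3+c_2)\ge\left(1-\frac\kappa4\right)(2b_3+b_2)\ge T(B).$$

*Case $i=2$.* By (4) and Lemma 6(a),
$$\begin{aligned}R+\eta p&\ge(3-\kappa)c_3+\left(1-\frac\kappa4\right)c_2\ge\left(1-\frac\kappa3\right)(3c_3+c_2)\\&\ge(1-\delta)\left(1-\frac\kappa3\right)\left(\frac{24}{11}b_3+b_2\right)\ge(1-\delta)T(B).\end{aligned}$$
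The last step holds because $\frac{24}{11}(1-\frac\kappa3)\ge2-\frac\kappa2$ for $\kappa\le4/5$.

*Case $i=3$.* By (4) and Lemma 6(b),
$$\begin{aligned}R+\eta p&\ge\frac{5-\kappa}2c_3+\left(1-\frac\kappa6\right)c_2\ge\left(1-\frac\kappa5\right)\left(\frac52c_3+c_2\right)\\&\ge(1-\delta)\left(1-\frac\kappa5\right)\left(2b_3+\frac9{10}b_2\right)\ge(1-\delta)T(B).\end{aligned}$$
The last step holds because $2(1-\frac\kappa5)\ge2-\frac\kappa2$ and, for $\kappa\ge2/3$, also $\frac9{10}(1-\frac\kappa5)\ge1-\frac\kappa3$. □

*Proof of Theorem 3.* Choose
$$\kappa=\frac2{2\alpha+1},\qquad D=\lceil28/\epsilon\rceil,\qquad p_0=\lceil8s/\epsilon\rceil,$$
and let $\rho=1-\kappa/6=(6\alpha+2)/(6\alpha+3)$. Then $\kappa\in[2/3,4/5]$, $\kappa\alpha=3\rho-2$, and $T(B)=(3\rho-1)b_3+(2\rho-1)b_2$.

We verify the two conditions of Lemma 1 for $\rho'=\rho-\epsilon$. First,
$$a_3\ge\kappa q\ge\kappa(\alpha-\epsilon)p\ge(3\rho'-2)p.$$

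Next, let $T^*$ be the maximum of $T$ over all packings, so that $T^*\ge p$. We have $\delta\le\epsilon/2$, $2\eta\le\epsilon/4$ and $2s\le\epsilon p/4$. Applying Lemma 7 to a packing that attains $T^*$ gives $2a_3+a_2\ge(1-\epsilon)T^*$. Hence, for every packing $B$,
$$2a_3+a_2\ge(1-\epsilon)T(B)\ge(3\rho'-1)b_3+(2\rho'-1)b_2.$$
The theorem follows from Lemma 1. □

### 4.5 The Case of Few Disjoint 3-Sets

When $p$ is bounded, we can optimize exactly. The right objective is $3a_3+a_2$, the quantity that the local changes of [4] never decrease.

**Lemma 8.** *Let $A$ maximize $3a_3+a_2$ over all packings and, subject to this, maximize $a_3$. Then the ordering of $A$ has ratio 6/5.*

*Proof.* For every packing $B$,
$$2a_3+a_2\ge\frac23(3a_3+a_2)\ge2b_3+\frac23b_2.$$
By Lemma 1 with $\rho=5/6$, it remains to prove that $a_3\ge p/2$.

For a collection $P$ of disjoint 3-sets, let $N(P)$ consist of the 3-sets of $A$ that meet some member of $P$. If $a_3<p/2$, some $P$ satisfies $|P|>2|N(P)|$. Choose such a $P$ that is minimal under inclusion, and put $m=|P|$ and $k=|N(P)|$.

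Each set in $N(P)$ meets three members of $P$. Otherwise we could delete the one or two members that it meets, and the strict inequality would persist. Hence all $3k$ elements of the sets in $N(P)$ are covered by $P$. It follows that at most $3m-3k$ of the 2-sets of $A$ meet a member of $P$.

Remove these 2-sets and $N(P)$ from $A$, and insert $P$. The value $3a_3+a_2$ does not decrease, while $a_3$ grows by $m-k>0$. This contradicts the choice of $A$. □

*Proof of Theorem 4.* Take $p_0$ from Theorem 3 with $\alpha=3/4$ and $\epsilon=1/30$, and compute a maximal collection of disjoint 3-sets.

If it has at least $p_0$ members, then $p\ge p_0$, and we run the algorithm of Section 3 on the collection given by Theorem 2. Every prefix covers at least a fraction $\frac{13}{15}-\frac1{30}=\frac56$ of the optimum.

Otherwise $p<3p_0$, so there are only polynomially many collections of disjoint 3-sets. Complete each of them by a maximum matching on the uncovered elements. The best of the resulting packings is as required in Lemma 8, and we output its ordering. □
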